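\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\mc}{\mathcal}
\newcommand{\Fp}{\mathbb{F}_p}

\title{A One-Matrix Proof of Linear Reciprocity\\ in Linear Deterministic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Raja, Prabhakaran and Viswanath showed that a linear deterministic network with multiple unicast flows supports the same rates under linear coding as its reciprocal, in which links are reversed, gain matrices are transposed, and sources trade places with destinations. Their proof unfolds the network into layers and sums gains over paths. We give a short proof of the full theorem that needs neither step. The equations of the network form one square matrix, whose kernel counts the correctly decoded message tuples. Its transpose is the corresponding matrix for the reciprocal network. The theorem follows because row rank equals column rank.
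\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a network $\mc{N}$ that carries $n$ independent messages, each from one source node to one destination node. In the linear deterministic model of Avestimehr, Diggavi and Tse \cite{ADT07}, signals are vectors over a finite field and links act on them by matrices. A transmission enters all the outgoing links of a node, and signals that arrive together are added. The model thus keeps the broadcast and interference of a wireless medium and discards the noise.

The \emph{reciprocal} network $\mc{N}'$ has every link and every message turned around, and every gain matrix transposed. Raja, Prabhakaran and Viswanath \cite{RPV09} proved the following: \emph{a rate tuple is achievable by linear coding in $\mc{N}$ if and only if it is achievable by linear coding in $\mc{N}'$.} For wireline networks this is due to Koetter, Effros, Ho and M\'edard \cite{KEHM04} and to Riis \cite{R07}.

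The proof in \cite{RPV09}, the only one we know of for this model, has two parts. First, a network used for $T$ time slots is replaced by one with $T+1$ layers, longer signals and extra links for memory. Schemes are translated in both directions, and the replacement has to be compatible with taking reciprocals. Second, the end-to-end transfer matrix of a layered network is expanded over paths, and each term is transposed. Related arguments also work by showing that the transfer matrix gets transposed. They use
\begin{itemize}
\item path sums \cite{RD09}, or layering and a product of matrices \cite{CSHFF16}, for acyclic networks without interference;
\item a bilinear pairing between a forward and a backward run, for circuits and signal-flow graphs (Tellegen's theorem \cite{B57,CO75}) and for linear straight-line programs (see, e.g., \cite[App.~B.5]{Gap}).
\end{itemize}

The proof given here never determines the transfer matrix. We write the defining equations of the network as a $3\times3$ block matrix, ordered so that its transpose can be read as the equations of the reciprocal network. No auxiliary network is built, and no two matrices are multiplied or inverted. The only outside fact used is that a matrix and its transpose have the same rank.

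The ingredients have precedents. The transposed code is the one in \cite{KEHM04,RPV09,RD09}, and transposition together with time reversal is used for linear feedback schemes in \cite{BSW14}. The closest idea comes from Riis's guessing games for wireline networks \cite{R07b,R07c}, where each destination is identified with its source and fixed points are counted. For linear codes that count is given by a rank, which is unaffected by reversing the edges (see also \cite{GR11}). Keeping all the network equations in one matrix is the tableau method of circuit analysis \cite{HBG71}. Our contribution is the arrangement \eqref{eq:M}, which lets such a count treat broadcast, interference, cycles and memory at once.

Section~\ref{sec:LDN} gives the model and the theorem, and Section~\ref{sec:proof} gives the proof. Section~\ref{sec:spcases} treats wireline and shift networks.

\section{Main Results}\label{sec:main}

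\subsection{Linear deterministic network}\label{sec:LDN}

We use the model of \cite{RPV09}. A network $\mc{N}$ has a finite directed graph $(\mc{V},\mc{E})$, possibly with cycles, and a gain matrix $G_{ij}\in\Fp^{q\times q}$ on each edge $(i,j)$. It is used in time slots $m=0,\ldots,T-1$. In slot $m$, node $j$ sends $x_j[m]\in\Fp^q$ and receives
\begin{equation}\label{eq:channel}
y_j[m]=\sum_{i:\,(i,j)\in\mc{E}}G_{ij}\,x_i[m].
\end{equation}
For $1\le k\le n$, a message $W_k\in\Fp^{w_kT}$, of rate $w_k\log p$, is to go from a source node $\mc{S}_k$ to a destination node $\mc{D}_k$. A node may have any number of these roles.

In a \emph{linear scheme}, $x_j[m]$ is a linear function of the messages whose source is $j$ and of the signals that $j$ received in earlier slots. This function may vary with $m$. After the last slot, $\mc{D}_k$ forms an estimate $\hat W_k$ as a linear function of all the signals it received. The network is \emph{linearly solvable} if some linear scheme gives $\hat W_k=W_k$ for all $k$ and all values of the messages.

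The \emph{reciprocal} $\mc{N}'$ has the same nodes, message lengths and number of slots. Each edge $(i,j)$ is replaced by $(j,i)$, with gain $G'_{ji}=G_{ij}^\top$, and message $k$ goes from $\mc{D}_k$ to $\mc{S}_k$.

\begin{theorem}[Raja, Prabhakaran and Viswanath \cite{RPV09}]\label{thm:1}
If a linear deterministic network with multiple unicast flows is linearly solvable, then so is its reciprocal.
\end{theorem}

Since $(\mc{N}')'=\mc{N}$, the two networks therefore have the same rate region under linear coding.

\subsection{The network as one matrix}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Stack the $x_j[m]$ into a column $x$ and the $y_j[m]$ into a column $y$, both indexed by the pairs $(j,m)$. Stack the messages into $W$ and the estimates into $\hat W$, both indexed by $k$. The channel and a linear scheme then read
\[
y=Gx,\qquad x=Fy+CW,\qquad \hat W=Dy,
\]
where only the following blocks may be nonzero:
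\[
\begin{array}{c|ccl}
 & \text{row} & \text{column} & \\ \hline
G & (j,m) & (i,m) & \text{equal to } G_{ij},\ (i,j)\in\mc{E}\\
F & (j,m) & (j,l) & \text{slot $l$ before slot $m$}\\
C & (\mc{S}_k,m) & k & \\
D & k & (\mc{D}_k,m) &
\end{array}
\]
By definition, the linear schemes are exactly the triples $(F,C,D)$ with this pattern.

Label the slots of $\mc{N}'$ by counting down from $T-1$ to $0$, so that ``before'' is reversed. Exchanging ``row'' and ``column'' in the table shows that $G^\top$ is the channel matrix of $\mc{N}'$, and that $(F',C',D')=(F^\top,D^\top,C^\top)$ is a linear scheme for $\mc{N}'$.

Now consider the square system
\begin{equation}\label{eq:M}
\underbrace{\begin{bmatrix} G & -I & 0\\ -I & F & C\\ 0 & D & -I\end{bmatrix}}_{M}
\begin{bmatrix} x\\ y\\ W\end{bmatrix}=0 .
\end{equation}
Given $W$, the first two block rows determine $x$ and $y$ slot by slot, as the signals that occur when $W$ is sent. The third row says that $\hat W=W$. So $|\ker M|$ is the number of tuples $W$ decoded correctly in $\mc{N}$. The matrix that does the same for $\mc{N}'$ is
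\[
\begin{bmatrix} G^\top & -I & 0\\ -I & F^\top & D^\top\\ 0 & C^\top & -I\end{bmatrix}=M^\top .
\]
The square matrices $M$ and $M^\top$ have equal rank, so their kernels have equal size. Hence if every $W$ is decoded correctly in $\mc{N}$, then every $W$ is decoded correctly in $\mc{N}'$.
\end{proof}

Solvability enters only in the last sentence. The proof therefore also shows that \emph{any} linear scheme and its transpose have the same error probability $\Pr(\hat W\ne W)$ when $W$ is uniformly distributed.

For comparison, one can also avoid layering by eliminating $x$ and $y$, in the manner of algebraic network coding \cite{KM03,KM10}. That route needs the first two paragraphs of the proof unchanged. It then has to show that $I-FG$ is invertible, derive the transfer matrix $DG(I-FG)^{-1}C$ and its counterpart for $\mc{N}'$, and match the two through the identity $G(I-FG)^{-1}=(I-GF)^{-1}G$. Keeping $x$ and $y$ as unknowns removes these calculations.

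\subsection{Some special cases}\label{sec:spcases}

The two applications in \cite{RPV09} follow as they do there.

\noindent\emph{Noiseless wireline networks:}
Suppose that each link carries one symbol per slot, without interference. Assign one coordinate of $\Fp^q$ to each link, and let $G_{ij}$ be the diagonal $0$--$1$ matrix that selects the links from $i$ to $j$. Then \eqref{eq:channel} describes the wireline network. Since $G_{ij}^\top=G_{ij}$, its reciprocal is the same network with the links and messages reversed. Theorem~\ref{thm:1} thus gives linear reversibility for wireline networks operated in time slots.

\noindent\emph{Shift linear deterministic networks:}
Here $G_{ij}=S^{q-g_{ij}}$, where $S$ moves a vector down by one position and $0\le g_{ij}\le q$. A physically reversed link has gain $G_{ij}$, whereas $\mc{N}'$ calls for $G_{ij}^\top$. Let $J$ be the matrix that reverses the order of the $q$ coordinates. From $J^2=I$ and $JSJ=S^\top$ we get $JG_{ij}J=G_{ij}^\top$. So if each node of the physically reversed network applies $J$ just before sending and just after receiving, the nodes see exactly the channel of $\mc{N}'$. That network is therefore linearly solvable whenever $\mc{N}$ is.

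\end{document}
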